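\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Asymptotically Optimal Event Triggering]{Asymptotically Optimal Event Triggering\\ with One Internal Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dynamic event triggering mechanism keeps non-negative a filtered balance between a fraction $\sigma$ of the dissipation of a Lyapunov function and the sampling error. We determine how many executions this requirement costs as $\sigma\to0$. We consider undisturbed nonlinear closed loops with an exponentially stable linearization, an input-to-state stability estimate that is quadratic near the origin, and a filter that decays more slowly than the squared state. On long horizons, every schedule needs $(\cN^*-o(1))/\sqrt\sigma$ executions, with an explicit constant $\cN^*$. A time-invariant mechanism with one internal variable uses at most $(\cN^*+o(1))/\sqrt\sigma+O(T)$ executions on every horizon $[0,T]$, whereas a memoryless mechanism that meets the requirement from all initial states needs order $T/\sqrt\sigma$. Girard's mechanism has a bound of the additive form when its parameter $\theta$ exceeds an explicit critical value, and not otherwise if the slowest mode is excited. For linear systems with an observable feedback, the same gap holds for requirements on the trajectory itself or on the cost of a linear quadratic regulator.
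\end{abstract}

\maketitle

\section{Introduction}

The purpose of event-triggered control is to implement a feedback law with few executions. The static event triggering mechanism (ETM) of Tabuada~\cite{tabuada} keeps the effect of the sampling error below a fraction $\sigma$ of the dissipation of a Lyapunov function. Girard~\cite{girard} observed that this is only needed on average. His dynamic ETM stores the unused margin in an internal variable $\eta$, and a parameter $\theta$ sets how quickly the margin is released. Mechanisms with internal variables are now standard (see e.g.~\cite{framework,dolk,ong}). Their advantage is usually justified by showing that, from a given state, the next execution occurs no earlier than with the static ETM. As noted in~\cite[Remark 1]{girard}, this argument cannot be iterated, since the two trajectories then differ. It does not tell how many executions are saved, how many could be saved, or which $\theta$ saves the most.

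In this paper, we answer these questions for small $\sigma$, that is, when the sampled loop must stay close to the continuous one. The systems are nonlinear, undisturbed, of any dimension, and satisfy Assumption~\ref{ass} below. Let $N(T)$ be the number of executions up to time $T$. We compute a constant $\cN^*$ such that every schedule keeping $\eta$ non-negative, however it is produced, has $N(T)\ge(\cN^*-o(1))/\sqrt\sigma$ on long horizons. We then give an ETM, with $\eta$ as its only internal variable, for which
$$
N(T)\le \frac{\cN^*+o(1)}{\sqrt\sigma}+CT\qquad\text{for all }T\ge0,
$$
with $C$ independent of $\sigma$. In contrast, every periodic, static or other memoryless rule that meets the requirement from all initial states needs order $T/\sqrt\sigma$ executions. Thus, with one internal variable the price of accuracy is paid once, and without memory it is paid in every unit of time. The ETM of~\cite{girard} obeys a bound of the additive form when $\theta$ exceeds a critical value $\theta_c$, which is sharp when the slowest mode is excited. For a class of linear systems, our optimal ETM turns out to be exactly that of~\cite{girard} with $\theta=3\theta_c$.

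Inter-execution times beyond the first step have been analyzed for memoryless rules in planar linear systems~\cite{mystery,rajan}, with small thresholds in~\cite{mystery}. For a given linear system, their average can be computed or improved by means of finite abstractions~\cite{gleizer,gleizer2}, and a worst-case limitation under disturbances is proved in~\cite{antunes}. An externally imposed threshold that decays more slowly than the closed loop is known to give a dwell time~\cite{seyboth,baloul}. Our Proposition~\ref{pro:tail} builds on this idea, with the difference that our threshold is depleted by the sampling error. Two other ingredients are borrowed. Sampling densities given by a fractional power come from quantization theory~\cite{panter}. They were applied to offline linear quadratic sampling by Bini and Buttazzo~\cite{bini}, who also optimize the input values and prove asymptotic optimality for first-order systems. Spending a resource along a convex minorant of its cumulative supply is classical in energy harvesting communications~\cite{yang}. To our knowledge, the minimal count under the condition of~\cite{girard}, a feedback rule attaining it, the gap with all memoryless rules, and the critical value of $\theta$ are new.

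Section~\ref{sec:nl} deals with nonlinear systems, first for memoryless and then for dynamic ETM; the main results are Theorems~\ref{th:opt} and~\ref{th:theta}. Section~\ref{sec:lin} is devoted to linear systems, where the condition on $\eta$ can be replaced by requirements on the actual performance. Section~\ref{sec:ex} works out an example.

\paragraph*{Notation}
$\R_0^+$ is the set of non-negative reals, and $\|\cdot\|$ is the norm of an arbitrary inner product $\langle\cdot,\cdot\rangle$ on $\R^n$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_0^+$. We write $g(t^-)$ for a left limit. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system, the initial data and the design parameters other than $\sigma$. They do not depend on $\sigma$, $T$ or the schedule, nor on $\eps$, unless a subscript says so. We write $g\asymp h$ if $cg\le h\le Cg$.

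\section{Number of Executions in Event-Triggered Control Systems}
\label{sec:nl}

As in~\cite{tabuada,girard}, we are given a plant $\dot x=f(x,u)$, $x\in\R^n$, and a feedback $k$. A {\it schedule} is a sequence of execution times $0=t_0<t_1<\cdots$ that is either unbounded or finite; in the second case its last interval is infinite. On $[t_i,t_{i+1})$ the input is $k(x(t_i))$ and the error is $e(t)=x(t_i)-x(t)$, so that
$$
\dot x=F(x,e):=f(x,k(x+e)),\qquad x(0)=x_0\ne0 .
$$
We put $\tau_i=t_{i+1}-t_i$ and $N(T)=\#\{i\ge1 \mid t_i\le T\}$. The flow of the ideal system $\dot x=F(x,0)$ is $\phi_t$, the ideal trajectory is $\bar x(t)=\phi_t(x_0)$, and $v(x)=\|F(x,0)\|$.

We suppose that an input-to-state stability (ISS) Lyapunov function is known: $V$ is continuously differentiable, positive definite and radially unbounded, and
$$
\nabla V(x)\cdot F(x,e)\le-\alpha(\|x\|)+\gamma(\|e\|),\qquad \alpha,\gamma\in\mathcal K_\infty .
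$$
We abbreviate $\alpha(\|x\|)$ to $\alpha(x)$ and $\gamma(\|e\|)$ to $\gamma(e)$. With any schedule we associate the variable of~\cite{girard},
\begin{equation}
\label{eq:eta}
\dot\eta=-\lambda\eta+\sigma\alpha(x)-\gamma(e),\qquad\eta(0)=\sigma b,
\end{equation}
where $\sigma\in(0,1)$, while $\lambda$ and $b\ge0$ do not depend on $\sigma$. The following assumption is in force throughout.

\begin{assumption}
\label{ass}
(i) The maps $f$ and $k$ are continuously differentiable, $F(0,0)=0$, and the largest real part $-\rho$ of an eigenvalue of $D_xF(0,0)$ is negative.
(ii) As $r\to0$, $\gamma(r)/r^2\to1$ and $\alpha(r)/r^2$ has a finite positive limit.
(iii) $0<\lambda<2\rho$.
\end{assumption}

The value $1$ in (ii) is a normalization of $V$. The tuning recommended in~\cite{girard} for linear systems has $\lambda<2\rho$ and $b=0$.

\begin{definition}
A schedule is {\it admissible} if $\eta(t)\ge0$ for as long as the solution exists.
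\end{definition}

This is the property on which the stability proof of~\cite{girard} rests. Indeed,
\begin{equation}
\label{eq:W}
\frac{d}{dt}\big(V(x)+\eta\big)\le-(1-\sigma)\alpha(x)-\lambda\eta .
\end{equation}
Hence, under an admissible schedule, the solution is global, $x$ stays in the compact set $\Omega=\{V\le V(x_0)+b\}$, and $(x,\eta)\to0$. Integrating (\ref{eq:eta}) and (\ref{eq:W}) also gives
\begin{equation}
\label{eq:energy}
\int_0^\infty\gamma(e)\,dt\le\sigma b+\sigma\int_0^\infty\alpha(x)\,dt,\qquad
\int_0^\infty\alpha(x)\,dt\le\frac{V(x_0)+\sigma b}{1-\sigma}.
\end{equation}

The ideal flow leaves $\Omega$ invariant, converges to the origin uniformly on $\Omega$, and has no other equilibrium. By Assumption~\ref{ass}, for $x,x+e\in\Omega$ and any $\rho'<\rho$,
\begin{equation}
\label{eq:basic}
\begin{gathered}
\alpha(x)\asymp\|x\|^2,\qquad v(x)\asymp\|x\|,\qquad\gamma(e)\asymp\|e\|^2,\\
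e^{-Ct}\|x\|\le\|\phi_t(x)\|\le C_{\rho'}e^{-\rho't}\|x\|,\qquad t\ge0 .
\end{gathered}
\end{equation}
The next two lemmas describe the error between executions.

\begin{lemma}
\label{lem:local}
The following holds as long as $x$ stays in $\Omega$.
\begin{enumerate}
\item[(a)] If $t\in[t_i,t_{i+1})$ and $t-t_i\le1$, then $\|e(t)\|\le C(t-t_i)\|x(t_i)\|$.
\item[(b)] Let $I\subset[t_i,t_{i+1})$ be an interval starting at $s$, with $x(s)\neq0$ and $\|e\|\le\eps\|x(s)\|$ on $I$. If $\eps$ is small enough, $I$ has length at most $C\eps$. If moreover $s=t_i$, then, uniformly as $\eps\to0$,
$$
\gamma(e(t))=(1+o(1))\,v(x(t_i))^2(t-t_i)^2,\qquad t\in I .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Since $F$ is Lipschitz on bounded sets, $\|\dot e\|\le C(\|x(t_i)\|+\|e\|)$, and (a) follows from Gronwall's inequality. In case (b), $\|x(t)-x(s)\|\le2\eps\|x(s)\|$ on $I$. Therefore $\dot e=-F(x(s),0)+O(\eps\|x(s)\|)$. Integrating and using $v(x(s))\asymp\|x(s)\|$ gives both claims.
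\end{proof}

\begin{lemma}
\label{lem:finite}
Fix $T>0$ and let $\sigma\to0$. Uniformly over admissible schedules, $e\to0$ and $x\to\bar x$ uniformly on $[0,T]$, and the mesh of the partition of $[0,T]$ by the execution times tends to zero. Moreover, for $t_{i+1}\le T$,
\begin{equation}
\label{eq:saw}
\begin{aligned}
\gamma(e(t_{i+1}^-))&=(1+o(1))\,v(\bar x(t_i))^2\tau_i^2,\\
\int_{t_i}^{t_{i+1}}\gamma(e)\,dt&=(1+o(1))\,v(\bar x(t_i))^2\tau_i^3/3 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Between executions $\|\dot e\|\le C$, and $e(t_i)=0$. Thus, if $\|e(t)\|=r$, then $\|e\|\ge r/2$ on a preceding interval of length $r/(2C)$. By (\ref{eq:energy}), $r^3\le C\sigma$ for $\sigma\le1/2$. So $e\to0$, and $x\to\bar x$ by Gronwall's inequality. As $\bar x$ is bounded away from zero on $[0,T]$, the rest follows from Lemma~\ref{lem:local}(b).
\end{proof}

\subsection{Memoryless triggering mechanisms}

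A mechanism is {\it memoryless} if $\tau_i=h(x(t_i))$ for some function $h:\R^n\to(0,+\infty]$, which may depend on $\sigma$ and need not be continuous. This covers periodic sampling, every static rule on $(x,e)$, and every time-invariant rule whose internal variables are reset to a function of the state at each execution. The static ETM of~\cite{tabuada} executes when $\gamma(e)=\sigma\alpha(x)$. By (\ref{eq:saw}), it satisfies
$$
\sqrt\sigma\,N(T)\to\cN_s(T):=\int_0^T\frac{v(\bar x)}{\sqrt{\alpha(\bar x)}}\,dt\qquad(\sigma\to0).
$$
Without memory, one can gain at most a factor $\sqrt3$.

\begin{proposition}
\label{pro:mem}
Let $b=0$. For each $\sigma$, consider a memoryless mechanism that generates an admissible schedule from every initial state. Then $\liminf_{\sigma\to0}\sqrt\sigma N(T)\ge\cN_s(T)/\sqrt3$ for each $T$. Moreover, for $\sigma$ small enough,
\begin{equation}
\label{eq:mem}
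N(T)\ge\frac{cT}{\sqrt\sigma}-1\qquad\text{for all }T\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$ and start the system at $y\in\Omega\setminus\{0\}$. Let $s=(1+\eps)\sqrt{3\sigma\alpha(y)}/v(y)$, so that $s\asymp\sqrt\sigma$. The function $\alpha(r)/r^2$ is uniformly continuous and bounded away from zero on bounded intervals. So, if $h(y)>s$, Lemma~\ref{lem:local} gives, uniformly in $y$,
$$
e^{\lambda s}\eta(s)=(1+o(1))\,\sigma\alpha(y)s-(1+o(1))\,v(y)^2s^3/3 .
$$
This is negative for small $\sigma$, which is excluded. Hence, uniformly on $\Omega\setminus\{0\}$,
$$
h(y)\le(1+o(1))\sqrt{3\sigma\alpha(y)}/v(y)\le C\sqrt\sigma .
$$
By Lemma~\ref{lem:local}(a), no $x(t_i)$ vanishes, and (\ref{eq:mem}) follows. The first claim is obtained by summing $\sqrt\sigma\ge(1-o(1))\tau_i\,v(x(t_i))/\sqrt{3\alpha(x(t_i))}$ and using Lemma~\ref{lem:finite}.
\end{proof}

The factor $\sqrt3$ is attained by executing whenever $\eta$ returns to zero, which is the case $\theta=0$ of~\cite{girard}. Indeed, (\ref{eq:saw}) then gives $v^2\tau_i^2=(3+o(1))\sigma\alpha$.

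\subsection{Dynamic triggering mechanisms}

We call $G:\R^n\times\R_0^+\to\R_0^+$ a {\it threshold function} if it is continuous where $x\ne0$, non-decreasing in its second argument, and satisfies
$$
G(x,0)\le3\alpha(x),\qquad c\|x\|^2\le G(x,\zeta)\le C(\zeta+\|x\|^2),
$$
with constants that are uniform for $x$ in bounded sets. It defines the ETM
\begin{equation}
\label{eq:rule}
t_{i+1}=\inf\big\{t>t_i \mid \gamma(e(t^-))\ge\sigma G\big(x(t),\eta(t)/\sigma\big)\ \text{ or }\ \eta(t)\le0\big\},
\end{equation}
with no further execution if $x(t_i)=0$. The static ETM corresponds to $G=\alpha(x)$, and the dynamic ETM of~\cite{girard} with $\theta>0$ to
\begin{equation}
\label{eq:Gtheta}
G_\theta(x,\zeta)=\alpha(x)+\zeta/\theta .
\end{equation}
In these two cases the first condition in (\ref{eq:rule}) already keeps $\eta$ positive for $t>0$, so the second one plays no role. We first count executions on a fixed horizon.

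\begin{proposition}
\label{pro:avg}
Let $G$ be a threshold function. For every $\sigma\in(0,1)$, the ETM (\ref{eq:rule}) generates an admissible schedule with $\tau_i\ge c\sqrt\sigma$. As $\sigma\to0$, $\eta/\sigma$ converges locally uniformly to the unique non-negative solution of
\begin{equation}
\label{eq:avg}
\dot\zeta=-\lambda\zeta+\alpha(\bar x)-\tfrac13G(\bar x,\zeta),\qquad\zeta(0)=b,
\end{equation}
and, for each $T$,
$$
\sqrt\sigma\,N(T)\to\cN_G(T):=\int_0^T\frac{v(\bar x)}{\sqrt{G(\bar x,\zeta)}}\,dt .
$$
\end{proposition}

\begin{proof}
Let $x(t_i)\ne0$ and $\eta(t_i)\ge0$. By (\ref{eq:eta}), $\eta>0$ just after $t_i$, so $t_{i+1}>t_i$. Up to $t_{i+1}$ we have $\eta\ge0$ and thus $x\in\Omega$. By Lemma~\ref{lem:local}(a), $\gamma(e)\le\frac\sigma2\min\{\alpha(x),G(x,0)\}$ while $t-t_i\le c\sqrt\sigma$, and then neither condition in (\ref{eq:rule}) can hold. This proves the first claim.

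On $[0,T]$ the functions $\eta/\sigma$ are uniformly bounded by (\ref{eq:eta}). So are the functions $\gamma(e)/\sigma$, by (\ref{eq:rule}). Hence the functions $\eta/\sigma$ are uniformly Lipschitz. Let $\zeta$ be their uniform limit along a sequence $\sigma\to0$. For $t_{i+1}\le T$, put $Z_i=\gamma(e(t_{i+1}^-))/\sigma$. By Lemma~\ref{lem:finite}, $x$ stays away from the origin, so by continuity
$$
Z_i\le G\big(x(t_{i+1}),\eta(t_{i+1})/\sigma\big),
$$
with equality if $\eta(t_{i+1})>0$. If $\eta(t_{i+1})=0$, then $\int_{t_i}^{t_{i+1}}e^{\lambda t}(\gamma(e)-\sigma\alpha(x))dt\ge0$, and (\ref{eq:saw}) yields
$$
Z_i\ge3\alpha(x(t_{i+1}))-o(1)\ge G(x(t_{i+1}),0)-o(1).
$$
In both cases $Z_i=G_i+o(1)$, where $G_i=G(\bar x(t_i),\zeta(t_i))$. Using (\ref{eq:saw}) again,
$$
\frac1\sigma\int_{t_i}^{t_{i+1}}\gamma(e)\,dt=\Big(\frac{G_i}3+o(1)\Big)\tau_i,\qquad
\sqrt\sigma=\Big(\frac{v(\bar x(t_i))}{\sqrt{G_i}}+o(1)\Big)\tau_i .
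$$
Summing over $i$ gives (\ref{eq:avg}) and the limit of $\sqrt\sigma N(T)$. The right-hand side of (\ref{eq:avg}) is non-increasing in $\zeta$, so the solution is unique and the limits do not depend on the sequence.
\end{proof}

This approximation need not be uniform in $T$: if $\eta$ catches up with $\|x\|^2$, the inter-execution times are no longer small. The next proposition, proved in the appendix, gives a bound for all horizons at once.

\begin{proposition}
\label{pro:tail}
Let $G$ be a threshold function with $G(x,\zeta)\ge c\zeta$ for $x\in\Omega$, and $G(x,\zeta)\le m(x)\zeta+C\|x\|^2$ for $x\in\Omega\setminus\{0\}$. Assume that $m$ is bounded and that, uniformly for $x,y\in\Omega\setminus\{0\}$,
\begin{gather}
\label{eq:m1}
m(y)-m(x)\to0\quad\text{as }\ \|y-x\|/\|x\|\to0,\\
\label{eq:m2}
\frac{\|\phi_L(x)\|^2}{\|x\|^2}\exp\Big(\lambda L+\frac13\int_0^Lm(\phi_s(x))\,ds\Big)\to0\quad\text{as }\ L\to\infty .
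\end{gather}
Assume also that the solution of (\ref{eq:avg}) satisfies $\|\bar x(t)\|^2/\zeta(t)\to0$. Then there is $C$ such that, for every $\eps>0$ and all sufficiently small $\sigma$,
$$
N(T)\le\frac{\cN_G(\infty)+\eps}{\sqrt\sigma}+CT\qquad\text{for all }T\ge0 .
$$
\end{proposition}

\subsubsection{An optimal mechanism}

Let $w(x)=(v(x)^2/3)^{1/3}$ and, for $t\in[0,\infty]$,
$$
M_t(x)=\int_0^te^{\lambda s/3}w(\phi_s(x))\,ds,\qquad H_t(x)=\int_0^te^{\lambda s}\alpha(\phi_s(x))\,ds .
$$
From (\ref{eq:basic}) and $\lambda<2\rho$ we obtain, for $x\in\Omega$,
\begin{equation}
\label{eq:MH}
M_t(x)\asymp\min\{t,1\}\,\|x\|^{2/3},\qquad H_t(x)\asymp\min\{t,1\}\,\|x\|^2 .
\end{equation}
Write $M(t)=M_t(x_0)$ and $H(t)=b+H_t(x_0)$. These functions have a simple meaning. By (\ref{eq:saw}), an inter-execution interval over which $M$ increases by $\Delta$ withdraws about $\Delta^3$ from $e^{\lambda t}\eta$, while the total supplied up to time $t$ is about $\sigma H(t)$. It is best to make the increments $\Delta$ as equal as the supply permits.

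Accordingly, let $U$ be the largest function on $[0,\infty]$ that is convex as a function of $M$ and satisfies $U(0)=0$ and $U\le H$. Let $\ell(t)$ be the right derivative $dU/dM$. As for any convex minorant, $U$ is continuous, $U(\infty)=H(\infty)$, and $\ell$ is non-decreasing and locally constant where $U<H$. Also,
\begin{equation}
\label{eq:slope}
\ell(t)=\inf_{s>t}\frac{H(s)-U(t)}{M(s)-M(t)} .
\end{equation}
Indeed, the supporting line of slope $\ell(t)$ lies below $H$. If a steeper line through the same point did so after $t$, its maximum with $U$ would contradict the maximality of $U$. By (\ref{eq:MH}) and (\ref{eq:slope}), $\ell(0)>0$. We define
$$
\cN^*=\int_0^\infty\frac{dM(t)}{\sqrt{\ell(t)}}\in(0,\infty),
$$
and
\begin{equation}
\label{eq:Gstar}
G^*(x,\zeta)=3w(x)\inf_{t>0}\frac{\zeta+H_t(x)}{M_t(x)}\quad(x\ne0),\qquad G^*(0,\zeta)=(2\rho-\lambda)\zeta .
\end{equation}
The function $G^*$ is computed from the ideal flow, and does not depend on $\sigma$, $T$, $b$ or $x_0$. The following lemma is proved in the appendix.

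\begin{lemma}
\label{lem:Gstar}
$G^*$ is a threshold function. It satisfies the bounds required in Proposition~\ref{pro:tail}, as well as (\ref{eq:m1}) and (\ref{eq:m2}), with the bounded function $m=3w/M_\infty$.
\end{lemma}

We can now state the main result.

\begin{theorem}
\label{th:opt}
Let Assumption~\ref{ass} hold, $x_0\ne0$ and $b\ge0$. There is $C$ such that, for every $\eps>0$, there exist $T_\eps$ and $\sigma_\eps>0$ with the following properties for $\sigma\le\sigma_\eps$.
\begin{enumerate}
\item[(i)] Every admissible schedule satisfies
$$
N(T)\ge\frac{\cN^*-\eps}{\sqrt\sigma}\qquad\text{for all }T\ge T_\eps .
$$
\item[(ii)] The ETM (\ref{eq:rule}) with $G=G^*$ generates an admissible schedule, and
$$
N(T)\le\frac{\cN^*+\eps}{\sqrt\sigma}+CT\qquad\text{for all }T\ge0 .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $T$. All error terms below refer to $\sigma\to0$ and are uniform over admissible schedules. Let $S(t)=\sigma^{-1}\int_0^te^{\lambda s}\gamma(e)\,ds$ and $\Delta_i=M(t_{i+1})-M(t_i)$. By admissibility and Lemma~\ref{lem:finite}, on $[0,T]$,
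$$
S\le H+o(1),\qquad S(t_{i+1})-S(t_i)=(1+o(1))\,\Delta_i^3/\sigma .
$$
Apply the inequality $1\ge\frac32y-\frac12y^3$, valid for $y\ge0$, to $y=\Delta_i/\sqrt{\sigma\ell(t_{i+1})}$. With $\mu=\ell^{-3/2}$, it reads
$$
\sqrt\sigma\ge\frac32\frac{\Delta_i}{\sqrt{\ell(t_{i+1})}}-\frac12\mu(t_{i+1})\frac{\Delta_i^3}\sigma .
$$
The function $\mu$ is bounded and non-increasing. Summing over $t_{i+1}\le T$ therefore gives
\begin{equation}
\label{eq:dual}
\sqrt\sigma N(T)\ge\frac32\int_0^T\frac{dM}{\sqrt\ell}-\frac12\int_0^T\mu\,dS-o(1).
\end{equation}
For a Lipschitz function $D$ on $[0,T]$ with $D(0)=b$, integration by parts yields
$$
\mu(0)b+\int_0^T\mu\,dD=\mu(T)D(T)+\int_{(0,T]}D\,d(-\mu).
$$
For $D=H-S$, the right-hand side is at least $-o(1)$. For $D=H-U$, the last integral vanishes and $D(T)\to0$ as $T\to\infty$. Together, these two facts give
$$
\int_0^T\mu\,dS-o(1)\le\mu(0)b+\int_0^\infty\mu\,dH=\int_0^\infty\mu\,dU=\cN^* .
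$$
Substituting in (\ref{eq:dual}),
$$
\sqrt\sigma N(T)\ge\cN^*-\frac32\int_T^\infty\frac{dM}{\sqrt\ell}-o(1).
$$
It remains to choose $T=T_\eps$ large and to recall that $N$ is non-decreasing.

(ii) Admissibility follows from Lemma~\ref{lem:Gstar} and Proposition~\ref{pro:avg}. We claim that the solution of (\ref{eq:avg}) is $\zeta(t)=e^{-\lambda t}(H(t)-U(t))\ge0$. We have
$$
H_s(\bar x(t))=e^{-\lambda t}\big(H(t+s)-H(t)\big),\qquad M_s(\bar x(t))=e^{-\lambda t/3}\big(M(t+s)-M(t)\big).
$$
So (\ref{eq:slope}) gives $G^*(\bar x,\zeta)=3e^{-2\lambda t/3}w(\bar x)\ell$. This equals $3e^{-\lambda t}\dot U$ almost everywhere, which proves the claim. Since $v^2=3w^3$, it also gives $v/\sqrt{G^*}=\dot M/\sqrt\ell$, and therefore $\cN_{G^*}(\infty)=\cN^*$.

Finally, let $y(t)=e^{\lambda t}\|\bar x(t)\|^2$, which tends to zero. By $U(\infty)=H(\infty)$ and (\ref{eq:MH}),
$$
H(t)-U(t)\ge\ell(0)\big(M(\infty)-M(t)\big)-\big(H(\infty)-H(t)\big)\ge cy^{1/3}-Cy .
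$$
Thus $\|\bar x\|^2/\zeta=y/(H-U)\to0$, and Proposition~\ref{pro:tail} applies.
\end{proof}

\begin{remark}
When $\sigma\to0$ and $T\to\infty$ with $T\sqrt\sigma\to0$, the ratio between the count of this ETM and the smallest count of an admissible schedule tends to one. In this regime, further internal variables or offline planning bring nothing to leading order. On longer horizons the term $CT$ matters, and we do not claim that it is optimal. It does show that the long-run execution rate stays bounded as $\sigma\to0$, whereas by (\ref{eq:mem}) that of an admissible memoryless mechanism diverges.
\end{remark}

\subsubsection{Choice of the parameter $\theta$}

The threshold (\ref{eq:Gtheta}) is simpler than (\ref{eq:Gstar}), since it does not use the ideal flow. For it, (\ref{eq:avg}) becomes
\begin{equation}
\label{eq:zetatheta}
\dot\zeta=-\nu\zeta+\tfrac23\alpha(\bar x),\qquad\nu=\lambda+\frac1{3\theta}.
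\end{equation}
We write $\cN_\theta$ for $\cN_{G_\theta}$. The condition $\nu<2\rho$ is equivalent to
$$
\theta>\theta_c:=\frac1{3(2\rho-\lambda)} .
$$

\begin{theorem}
\label{th:theta}
Let Assumption~\ref{ass} hold, $x_0\neq0$, $b\ge0$, and consider the ETM of~\cite{girard} given by (\ref{eq:rule}) and (\ref{eq:Gtheta}) with $\theta>0$.
\begin{enumerate}
\item[(i)] For every $T>0$, $\lim_{\sigma\to0}\sqrt\sigma N(T)=\cN_\theta(T)<\cN_s(T)$.
\item[(ii)] If $\theta>\theta_c$, then $\cN_\theta(\infty)<\infty$ and, for every $\eps>0$ and all sufficiently small $\sigma$,
$$
N(T)\le\frac{\cN_\theta(\infty)+\eps}{\sqrt\sigma}+CT\qquad\text{for all }T\ge0 .
$$
Moreover, given $T_1>0$, for all sufficiently small $\sigma$ this ETM makes strictly fewer executions than the static one on every horizon $T\ge T_1$.
\item[(iii)] If $\theta\le\theta_c$ and $\liminf_{t\to\infty}e^{\rho t}\|\bar x(t)\|>0$, then $\cN_\theta(\infty)=\infty$. Hence no bound $N(T)\le C(\sigma^{-1/2}+T)$ holds for all $T$ and all small $\sigma$. If in addition $\theta<\theta_c$, then $\cN_\theta(T)\ge cT$ for large $T$.
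\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) follows from Proposition~\ref{pro:avg}, because $\zeta(t)>0$ for $t>0$.

(ii) For $t\ge1$, $\zeta(t)\ge ce^{-\nu t}$. As $\nu<2\rho$, the ratio $\|\bar x\|^2/\zeta$ decays exponentially, and so $\cN_\theta(\infty)<\infty$. Conditions (\ref{eq:m1}) and (\ref{eq:m2}) hold with $m=1/\theta$, and Proposition~\ref{pro:tail} gives the bound. Comparing it with (\ref{eq:mem}) proves the last claim for $T\ge T_2$, with $T_2$ independent of $\sigma$. On $[T_1,T_2]$ the claim follows from (i), since monotone functions that converge to a continuous limit converge uniformly on compact intervals.

(iii) For $t\ge1$, (\ref{eq:basic}) and (\ref{eq:zetatheta}) give $\zeta(t)\ge c\alpha(\bar x(t))$. With $Y=e^{\nu t}\zeta$, we have $\dot Y/Y=2\alpha(\bar x)/(3\zeta)$, and therefore
$$
\frac{v(\bar x)}{\sqrt{\alpha(\bar x)+\zeta/\theta}}\ge c\sqrt{\frac{\alpha(\bar x)}\zeta}\ge c\,\frac{\dot Y}Y .
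$$
Thus $\cN_\theta(T)\ge c\log(Y(T)/Y(1))$. The hypothesis on $\bar x$ gives $Y(T)\ge c\int_0^Te^{(\nu-2\rho)t}dt$, which proves both growth statements. Finally, a bound $N(T)\le C(\sigma^{-1/2}+T)$ would imply $\cN_\theta(T)\le C$ for all $T$.
\end{proof}

\begin{remark}
The one-step comparison favors small $\theta$, and the static ETM is the limit of the dynamic one as $\theta\to\infty$~\cite{girard}. For the total count the picture is different. It is the small values of $\theta$ that lose the additive bound, while every finite $\theta>\theta_c$ has it. Although $\cN_\theta(T)\to\cN_s(T)$ as $\theta\to\infty$, this convergence is not uniform in $T$.
\end{remark}

\section{Linear Systems}
\label{sec:lin}

We now take $\dot x=Ax+Bu$ and $k(x)=Kx$, with $A_c=A+BK$ Hurwitz. There is then a quadratic ISS Lyapunov function with $\gamma(r)=r^2$ and $\alpha(r)=ar^2$ for some $a>0$, and we use such a function. The hypothesis on $\bar x$ in Theorem~\ref{th:theta}(iii) holds for all $x_0$ outside a proper subspace. The two theorems of this section are proved in the appendix.

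\subsection{An optimal value of $\theta$}

\begin{proposition}
\label{pro:conf}
Suppose that $\langle A_cx,x\rangle=-\rho\|x\|^2$ for all $x$. Then $G^*=G_\theta$ with
$$
\theta=\frac1{2\rho-\lambda}=3\theta_c .
$$
\end{proposition}

\begin{proof}
Both $\|\phi_t(x)\|$ and $v(\phi_t(x))$ are proportional to $e^{-\rho t}$. Let $\delta=2\rho-\lambda$ and $y=e^{-\delta t/3}$. Then $M_t=3w(1-y)/\delta$ and $H_t=\alpha(1-y^3)/\delta$, so that, for $x\neq0$,
$$
3w\,\frac{\zeta+H_t}{M_t}=\frac{\delta\zeta}{1-y}+(1+y+y^2)\,\alpha .
$$
The infimum over $y\in(0,1)$ is $\delta\zeta+\alpha$. At $x=0$ the equality holds by definition.
\end{proof}

The hypothesis holds for a suitable inner product whenever $A_c$ is diagonalizable over $\mathbb C$ and its eigenvalues have a common real part. This includes scalar systems and planar closed loops with non-real eigenvalues. For these systems, in that norm, the ETM of~\cite{girard} with $\theta=3\theta_c$ is optimal among all admissible schedules in the sense of Theorem~\ref{th:opt}. For a variant of the rule, the value $\theta=1/(2\|A_c\|-\lambda)$ is obtained in~\cite{girard} from bounds on the minimum inter-execution time and on a performance index. The two values agree when $A_c=-\rho I$.

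\subsection{Requirements on the actual performance}

Admissibility refers to a particular Lyapunov function, and one may suspect that the gap between memoryless and dynamic mechanisms comes from its conservatism. We show that it does not. From now on in this section, the pair $(BK,A_c)$ is assumed to be observable.

\subsubsection{Distance to the ideal trajectory}

A schedule is {\it $\eps$-accurate} if $\|x(t)-\bar x(t)\|\le\eps\|x_0\|$ for all $t\ge0$. It need not be admissible.

\begin{theorem}
\label{th:acc}
Let $(BK,A_c)$ be observable, $x_0\ne0$ and $\theta>\theta_c$. There are $c,c',C>0$ such that the following holds for all sufficiently small $\eps$ and all $T\ge0$.
\begin{enumerate}
\item[(i)] Every $\eps$-accurate schedule has $N(1)\ge c/\eps$.
\item[(ii)] Every memoryless mechanism that is $\eps$-accurate from all initial states has $N(T)\ge c\lfloor T\rfloor/\eps$.
\item[(iii)] The ETM (\ref{eq:rule}), (\ref{eq:Gtheta}) with $b=0$ and $\sigma=c'\eps^2$ is $\eps$-accurate from all initial states, and has $N(T)\le C(1/\eps+T)$.
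\end{enumerate}
\end{theorem}

\subsubsection{Quadratic cost}

Let $Q,R$ be symmetric positive definite, $|u|_R^2=u^\top Ru$, and
$$
J=\int_0^\infty\big(x^\top Qx+|u|_R^2\big)\,dt .
$$
Suppose that $K$ is the optimal gain for $J$, and let $J^*=x_0^\top Px_0$ be the optimal cost. Put
$$
\cN_{LQ}=\frac1{\sqrt{3J^*}}\Big(\int_0^\infty|K\dot{\bar x}(t)|_R^{2/3}\,dt\Big)^{3/2}.
$$
The integrand is the sampling density proposed in~\cite{bini}. For the implementation of the given gain $K$, it yields the sharp constant in every dimension, and this constant is approached in feedback.

\begin{theorem}
\label{th:lq}
Let $K$ be the optimal gain, $(BK,A_c)$ observable, $x_0\ne0$ and $\eps>0$. There are $T_\eps$ and $C_\eps$ such that the following holds for all sufficiently small $\sigma$.
\begin{enumerate}
\item[(i)] Every schedule with $J\le(1+\sigma)J^*$ has $N(T)\ge(\cN_{LQ}-\eps)/\sqrt\sigma$ for all $T\ge T_\eps$.
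\item[(ii)] Every memoryless mechanism that ensures $J\le(1+\sigma)J^*$ from all initial states has $N(T)\ge c\lfloor T\rfloor/\sqrt\sigma$ for all $T\ge0$.
\item[(iii)] For a choice of the norm, of $a$, of $\lambda$ and of $b/J^*$ that depends on $\eps$, the ETM (\ref{eq:rule}), (\ref{eq:Gstar}) ensures $J\le(1+\sigma)J^*$ from all initial states. From $x_0$, it has $N(T)\le(\cN_{LQ}+\eps)/\sqrt\sigma+C_\eps T$ for all $T\ge0$.
\end{enumerate}
\end{theorem}

\section{Example}
\label{sec:ex}

We take the system used in~\cite{tabuada,girard}, with
$A=\left[\begin{smallmatrix}0&1\\-2&3\end{smallmatrix}\right]$,
$B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$ and
$K=\left[\begin{smallmatrix}1&-4\end{smallmatrix}\right]$.
In the norm $\|x\|^2=x_1^2+x_1x_2+x_2^2$, one has
$$
\langle A_cx,x\rangle=-\tfrac12\|x\|^2,\qquad v(x)=\|x\|,\qquad\|BKe\|^2\le28\|e\|^2 .
$$
By Young's inequality, $V=\|x\|^2/56$ is an ISS Lyapunov function with $a=1/112$. We choose $\lambda=1/2$ and $b=0$. Then $\theta_c=2/3$, and Proposition~\ref{pro:conf} gives the optimal value $\theta=2$.

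Let $\beta=\sqrt{\sigma/112}$, so that the static ETM executes when $\|e\|=\beta\|x\|$. Setting $z=1+\zeta/(\theta\alpha(\bar x))$ in (\ref{eq:zetatheta}), we find, for every $x_0\ne0$ and $\theta>0$,
$$
\lim_{\sigma\to0}\beta N(T)=\int_0^T\frac{dt}{\sqrt{z}},\qquad
\dot z=\frac1\theta-\frac12+\Big(\frac12-\frac1{3\theta}\Big)z,\quad z(0)=1 .
$$
Table~\ref{tab} lists these limits, together with those of the static ETM and of $\theta=0$. They are computed from the formulas and are not simulation results. The growth in $T$ is linear below $\theta_c$, of order $\sqrt T$ at $\theta_c$, and bounded above it. The optimum is rather flat on the right: multiplying the best $\theta$ by ten raises the constant by $44\%$, whereas dividing it by three makes the constant infinite. In this example it is therefore safer to overestimate $\theta$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|}
\hline
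Mechanism & $\lim_{\sigma\to0}\beta N(T)$\\
\hline
static & $T$\\
$\theta=0$ (best memoryless) & $T/\sqrt3$\\
$\theta=1/3$ & $T/\sqrt5+O(1)$\\
\hline
$\theta=2/3$ (critical) & $2\sqrt{1+T}-2$\\
\hline
$\theta=1$ & increases to $4\pi/\sqrt3\approx7.26$\\
$\theta=2$ (optimal) & $6(1-e^{-T/6})$, increases to $6$\\
$\theta=4$ & increases to about $6.39$\\
$\theta=20$ & increases to about $8.63$\\
\hline
\end{tabular}
\end{center}
\caption{Normalized number of executions as a function of the horizon.}
\label{tab}
\end{table}

\section{Conclusion}

Under Assumption~\ref{ass} and for small $\sigma$, we have found the least number of executions compatible with the averaged condition of dynamic triggering, up to a term linear in the horizon whose coefficient does not depend on $\sigma$. One internal variable is enough to attain it, while memoryless mechanisms that work from all initial states miss it by an unbounded factor. The analysis also gives a critical value of the parameter $\theta$ and, for a class of linear systems, its optimal value. We have not treated persistent disturbances, for which the future of the trajectory is unknown, nor the variant of~\cite[Section 3]{girard} in which the error enters through a term of indefinite sign. These two cases, and the sharing of the internal variable among several sensors, are natural continuations.

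\section*{Appendix}

\subsection*{Proof of Proposition~\ref{pro:tail}}

\begin{proof}
We follow the ratio $q=\|x\|/\sqrt\eta$. Fix $L$ such that the expression in (\ref{eq:m2}) is at most $1/16$ on $\Omega\setminus\{0\}$.

\emph{Step 1: rough bounds.} While $\eta>0$ and $\sigma q^2\le1$, the rule gives $\gamma(e)\le C(\eta+\sigma\|x\|^2)\le C\eta$. Hence $|\dot\eta|\le C\eta$ and $|\dot q|\le C(1+q)$ almost everywhere. So there is a constant $D>1$ with the following property: if $\eta(t)>0$ and $\sigma D^2(1+q(t))^2<1$, then on $[t,t+L+1]$ both $\eta$ and $1+q$ stay within a factor $D$ of their values at $t$. For $\Lambda>D^2$, call a time $t$ {\it regular} if $\eta(t)>0$ and $\sigma(1+q(t))^2\le1/\Lambda$.

Let $t$ be regular and $t_i\in[t,t+L]$. If $\tau_i\le1$, then $\eta(t_{i+1})>0$, so this execution is caused by the threshold. By $G\ge c\zeta$ and Lemma~\ref{lem:local}(a),
$$
c\eta(t_i)\le\gamma(e(t_{i+1}^-))\le C\tau_i^2\|x(t_i)\|^2 .
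$$
In all cases $\tau_i\ge c/(1+q(t))$. Therefore $[t,t+L]$ contains at most $C(1+q(t))$ executions.

\emph{Step 2: contraction.} We show that, for $\Lambda$ large enough,
\begin{equation}
\label{eq:contract}
t\text{ regular and }q(t)\ge\Lambda\quad\Longrightarrow\quad q(t+L)\le q(t)/2 .
\end{equation}
In this step $o(1)$ refers to $\Lambda\to\infty$, uniformly in $t$ and $\sigma$. By Step 1, on $[t,t+L]$,
$$
\|e\|\le C\sqrt\eta=o(1)\|x\|,\qquad\sigma\|x\|^2=o(1)\eta .
$$
By Gronwall's inequality and (\ref{eq:basic}), $\|x(t+r)-\phi_r(x(t))\|=o(1)\|\phi_r(x(t))\|$ for $r\in[0,L]$. In particular $\|x\|\asymp\|x(t)\|$ on $[t,t+L]$. By Lemma~\ref{lem:local}(b), the executions cut this window into pieces of length $o(1)$, and for each complete inter-execution interval in it,
$$
\int_{t_i}^{t_{i+1}}\gamma(e)\,dr=(1+o(1))\frac{\tau_i}3\gamma(e(t_{i+1}^-))\le\frac{\tau_i}3\big(m(x(t_{i+1}))+o(1)\big)\eta(t_{i+1}).
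$$
The relative variations of $x$ and $\eta$ on a piece are $o(1)$, and $\gamma(e)/\eta\le C$ on the two incomplete pieces. With (\ref{eq:m1}), this gives
$$
\log\frac{\eta(t)}{\eta(t+L)}\le\lambda L+\int_t^{t+L}\frac{\gamma(e)}\eta\,dr\le\lambda L+\frac13\int_0^Lm(\phi_r(x(t)))\,dr+o(1).
$$
By the choice of $L$, $q(t+L)^2\le(1+o(1))q(t)^2/16$. This proves (\ref{eq:contract}). We now fix $\Lambda$.

\emph{Step 3: summation.} Let $q_*=D(1+\Lambda)$, and let $\sigma$ be so small that $\sigma(1+q_*)^2\le1/\Lambda$. Let $s$ be regular. By Step 1, (\ref{eq:contract}) and induction on $j$, every time $s+jL$ is regular and
$$
q(s+jL)\le\max\{2^{-j}q(s),\,q_*\}.
$$
Adding the counts of Step 1 over $0\le j\le T/L$, we obtain
\begin{equation}
\label{eq:sum}
N(T)\le N(s)+C_1\big(q(s)+1+T\big)\qquad\text{for all }T\ge0,
\end{equation}
with $C_1$ independent of $s$ and $\sigma$. Given $\eps$, choose $s$ such that $\|\bar x(s)\|/\sqrt{\zeta(s)}<\min\{\Lambda^{-1/2},\eps/(2C_1)\}$. By Lemma~\ref{lem:finite} and Proposition~\ref{pro:avg}, as $\sigma\to0$,
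$$
\sqrt\sigma\,(1+q(s))\to\|\bar x(s)\|/\sqrt{\zeta(s)},\qquad\sqrt\sigma N(s)\to\cN_G(s)\le\cN_G(\infty).
$$
So $s$ is regular for small $\sigma$, and (\ref{eq:sum}) gives the result.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:Gstar}}

\begin{proof}
The estimates (\ref{eq:basic}) and (\ref{eq:MH}) hold on every sublevel set of $V$. They give $m\asymp1$ and, for $x\ne0$,
$$
m(x)\zeta+c\|x\|^2\le G^*(x,\zeta)\le m(x)\zeta+C\|x\|^2,
$$
where the upper bound comes from $t\to\infty$ in (\ref{eq:Gstar}). The required bounds at $x=0$ and the monotonicity in $\zeta$ are clear. As $t\to0$, $H_t/M_t\to\alpha/w$, locally uniformly in $x\ne0$. Hence $G^*(x,0)\le3\alpha(x)$.

To prove continuity, let $s>0$. By dominated convergence, $(\zeta+H_t(x))/M_t(x)$ is jointly continuous for $x\ne0$, $\zeta\ge0$ and $t$ in the compact interval $[s,\infty]$. Its infimum over this interval is therefore continuous in $(x,\zeta)$. For $t\le s$,
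$$
\frac{\zeta+H_t}{M_t}\ge\frac{\zeta+H_s}{M_s}-\Big|\frac{H_t}{M_t}-\frac{H_s}{M_s}\Big| .
$$
So these infima converge locally uniformly, as $s\to0$, to the infimum in (\ref{eq:Gstar}).

For (\ref{eq:m1}), note that $|w(x)-w(y)|\le C\|x-y\|^{2/3}$. Splitting the integral at any $s>0$ gives
$$
|M_\infty(x)-M_\infty(y)|\le C_s\|x-y\|^{2/3}+Ce^{-cs}\big(\|x\|^{2/3}+\|y\|^{2/3}\big).
$$
Since $w(x)\asymp M_\infty(x)\asymp\|x\|^{2/3}$, (\ref{eq:m1}) follows by taking first $s$ large and then $\|x-y\|/\|x\|$ small.

For (\ref{eq:m2}), let $\Phi(s)=e^{\lambda s/3}M_\infty(\phi_s(x))=M_\infty(x)-M_s(x)$. Then $m(\phi_s(x))/3=-\Phi'(s)/\Phi(s)$. With $r=e^{\lambda L}\|\phi_L(x)\|^2/\|x\|^2$, the expression in (\ref{eq:m2}) equals $r\,\Phi(0)/\Phi(L)\le Cr^{2/3}$. It tends to zero uniformly, by (\ref{eq:basic}) and $\lambda<2\rho$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:acc}}

\begin{proof}
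Let $E=BKe$ and $d=x-\bar x$, so that
\begin{equation}
\label{eq:d}
\dot d=A_cd+E,\qquad d(0)=0 .
\end{equation}

(i) We may assume $\|x_0\|=1$; the constants in this part will not depend on $x_0$. By (\ref{eq:d}) and accuracy,
\begin{equation}
\label{eq:intE}
\Big\|\int_s^tE\,dr\Big\|\le C\eps\qquad\text{for }0\le s\le t\le1 .
\end{equation}
Since $x$ is bounded, $\|\dot E\|\le C$ between executions, and $E(t_i)=0$. If $\|E(t)\|=r$, the component of $E$ along $E(t)$ is at least $r/2$ on a preceding interval of length $r/(2C)$. Thus (\ref{eq:intE}) gives $\|E\|\le C\sqrt\eps$ on $[0,1]$. It follows that, between executions in $[0,1]$,
$$
\dot E=-BK(A_cx+E)=-BKA_c\bar x+O(\sqrt\eps).
$$
As $A_c$ is invertible and $(BK,A_c)$ is observable, $\max_{[0,1]}\|BKA_c\bar x\|$ is bounded away from zero over unit vectors $x_0$. Hence there are $g,l>0$ such that each $x_0$ admits a unit vector $\xi$ and an interval $I\subset[0,1]$ of length $l$ with $\langle\xi,BKA_c\bar x\rangle\ge2g$ on $I$. For small $\eps$, $\langle\xi,\dot E\rangle\le-g$ on $I$ between executions. So a subinterval of $I$ free of executions has length $O(\sqrt\eps)$, and the first and last execution times $s,t$ in $I$ satisfy $t-s\ge l/2$. By (\ref{eq:intE}) and the Cauchy--Schwarz inequality,
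$$
C\eps\ge-\int_s^t\langle\xi,E\rangle\,dr\ge\frac g2\sum_{s\le t_i<t}\tau_i^2\ge\frac{g\,l^2}{8N(1)} .
$$

(ii) After an execution time $s$, a memoryless mechanism behaves as if it started from $x(s)$. If $x(s)\ne0$, then by (i) there are at least $c/\eps$ executions in $(s,s+1]$. By accuracy, the state does not vanish on this interval when $\eps$ is small. We restart from the last of these executions. Doing so $\lfloor T\rfloor$ times, beginning at $s=0$, proves the claim.

(iii) By (\ref{eq:energy}), $\int_0^\infty\|e\|^2dt\le C\sigma\|x_0\|^2$ for $\sigma\le1/2$, with $C$ independent of $x_0$. Since $A_c$ is Hurwitz, (\ref{eq:d}) and the Cauchy--Schwarz inequality give $\|d(t)\|\le C\sqrt\sigma\|x_0\|$. This is the required accuracy if $c'$ is small. The bound on $N(T)$ is Theorem~\ref{th:theta}(ii).
\end{proof}

\subsection*{Proof of Theorem~\ref{th:lq}}

\begin{proof}
The Riccati equation gives
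\begin{equation}
\label{eq:ric}
\frac d{dt}x^\top Px=-x^\top Qx-|u|_R^2+|Ke|_R^2 .
\end{equation}
If $J<\infty$, then $\liminf_{t\to\infty}\|x(t)\|=0$, and so $J-J^*=\int_0^\infty|Ke|_R^2\,dt$. By (\ref{eq:d}), a schedule with $J\le(1+\sigma)J^*$ is therefore $C\sqrt\sigma$-accurate, with $C$ independent of $x_0$. Item (ii) now follows from Theorem~\ref{th:acc}(ii).

(i) For such schedules $x$ is bounded, so $Ke$ is uniformly Lipschitz between executions. As in Lemma~\ref{lem:finite}, $Ke\to0$ uniformly as $\sigma\to0$. Hence $K\dot e=-K\dot{\bar x}+o(1)$ between executions. Let $I\subset[0,T]$ be a finite union of compact intervals on which $K\dot{\bar x}$ does not vanish. The pieces into which the executions cut $I$ have length $o(1)$, since otherwise $Ke$ would not tend to zero. For each inter-execution interval contained in $I$,
$$
\int_{t_i}^{t_{i+1}}|Ke|_R^2\,dt=(1+o(1))\frac{\Delta_i^3}3,\qquad\Delta_i=\int_{t_i}^{t_{i+1}}|K\dot{\bar x}|_R^{2/3}dt .
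$$
There are at most $N(T)$ such intervals, and H\"older's inequality gives
$$
\sigma J^*\ge\frac{1-o(1)}{3N(T)^2}\Big(\int_I|K\dot{\bar x}|_R^{2/3}dt\Big)^3 .
$$
It remains to choose $T=T_\eps$ and $I$ so that the last integral is close enough to the integral over $\R_0^+$.

(iii) Let $0<\kappa<\min\{1/2,\rho\}$ and set
$$
\|x\|^2=|Kx|_R^2+\kappa\,x^\top Qx,\qquad\lambda=\kappa,\qquad b=(1-2\kappa)J^* .
$$
Choose $a>0$ such that $a\|x\|^2\le\kappa\,x^\top Qx$ for all $x$. By (\ref{eq:ric}), $V=x^\top Px$ is an ISS Lyapunov function with $\alpha(r)=ar^2$ and $\gamma(r)=r^2$. For an admissible schedule, (\ref{eq:energy}) shows that $J<\infty$ and
$$
J-J^*\le\sigma(1-2\kappa)J^*+\sigma\kappa J .
$$
Since $1+\sigma-2\sigma\kappa\le(1+\sigma)(1-\sigma\kappa)$, we get $J\le(1+\sigma)J^*$. By (\ref{eq:slope}), $\ell\ge\ell(0)\ge b/M(\infty)$, and therefore
$$
\cN^*\le\frac{M(\infty)^{3/2}}{\sqrt b}=\frac1{\sqrt{3(1-2\kappa)J^*}}\Big(\int_0^\infty e^{\kappa t/3}\|\dot{\bar x}\|^{2/3}dt\Big)^{3/2}.
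$$
By dominated convergence, the right-hand side tends to $\cN_{LQ}$ as $\kappa\to0$. We fix $\kappa$ such that it is at most $\cN_{LQ}+\eps/2$, and apply Theorem~\ref{th:opt}(ii) with $\eps/2$.
\end{proof}

\end{document}
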